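# A Short Proof of Bootstrap Validity for Indirect Effects in Temporal Dependent Experiments

Claude

*Autonomous unpublished manuscript*

**Summary.** Luo et al. (2024, Theorem 2) bound the error of a bootstrap for the indirect effect of a policy when the number $m$ of decision stages grows with the number $n$ of days. We replace their high-dimensional Gaussian approximation by one summation by parts and the scalar Berry–Esseen inequality. The term $n^{-1/8}$ improves to $n^{-1/4}$, the term $\sqrt n/m$ disappears, and $m$ may grow subexponentially. The original proof uses three things that the printed statement omits: a lower bound on the variance, third moments, and fixed regressors in the bootstrap. We use the same three, and show by counterexamples that the bound is false if any one of them is dropped.

*Keywords:* A/B testing; delta method; multiplier bootstrap; varying coefficient decision process.

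## 1. Introduction

When a platform switches policies during the day, an action affects later outcomes through the state of the market. Luo et al. (2024), henceforth LYS, call this carryover the indirect effect (IE). They estimate it by plugging smoothed least squares coefficients, with bandwidth $h$, into a linear model. Their central result, Theorem 2, concerns the distance

$$\rho=\sup_z\big|\mathbb P(\widehat{\rm IE}-{\rm IE}\le z)-\mathbb P(\widehat{\rm IE}^b-\widehat{\rm IE}\le z\mid{\rm Data})\big|$$

between the sampling and bootstrap distributions. For $h=o(n^{-1/4})$, $mh\to\infty$ and $m\asymp n^{c_2}$ with $1/2\le c_2<3/2$, it asserts that, with probability tending to one,

$$\rho\le C(\sqrt n\,h^2+\sqrt n\,m^{-1}+n^{-1/8}).\tag{1}$$

The difficulty is that $\widehat{\rm IE}$ is a polynomial in the estimated coefficients whose degree and number of variables both diverge.

This paper makes three contributions. Firstly, we give a short proof of (1) based on two norms. A small but fixed maximum error in the transition matrices keeps the dynamics stable. Given stability, the nonlinear part of $(\widehat{\rm IE}-{\rm IE})/m$ is bounded by the *time average* of the squared coefficient errors. The stochastic part of this average is $O_p(1/n)$, whatever the value of $m$ and the dependence within a day. What remains is a mean of $n$ independent scalars, whose bootstrap counterpart is exactly normal.

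Secondly, the proof gives a sharper bound than (1), over a wider range of $m$.

Thirdly, we show that the printed theorem needs correcting. We do not prove it verbatim, because it is false as printed (Proposition 1). We prove it for the statistic that the proof in LYS analyses, under the conditions that this proof uses.

### 1.1. Related works

The proof in LYS is the only earlier one that we know. It adapts Chernozhukov et al. (2013), and combines Slepian interpolation, Stein's leave-one-out method, truncation, bounds on third derivatives and a comparison of Gaussian quantiles. None of these steps, and no lemma of LYS, is used here. Li et al. (2023) also work with Gaussian analogues, for quantile effects. Wen et al. (2025) use the unsmoothed plug-in estimator to compare designs.

Our ingredients are classical. Linearization followed by a Berry–Esseen bound is the quantitative delta method; see Pinelis and Molzon (2016) and Rinaldo et al. (2016). Pinelis and Molzon assume a quadratic bound on the remainder. The work here lies in proving such a bound uniformly in $m$, on a neighbourhood defined by a different norm.

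The summation by parts is the adjoint method of optimal control (Bryson and Ho, 1969). It is related to the performance difference identity of Kakade and Langford (2002), and Vianna (2026) uses adjoint recursions for inference on impulse responses. Stability of slowly varying systems is due to Desoer (1970), and we include its short proof. The wild bootstrap goes back to Wu (1986). Gonçalves and Kilian (2004) discuss its fixed and recursive forms.

### 1.2. Paper outline

Section 2 describes the model and the procedures. Section 3 states the results, and Section 4 discusses their limits. Appendices A and B contain the whole proof of the main theorem. Appendix C contains the counterexamples, which that proof does not use.

## 2. Indirect effects in temporal dependent experiments

### 2.1. The linear model

On day $i\le n$ and in interval $t\le m$ we observe a state $S_{i,t}\in\mathbb R^d$, an action $A_{i,t}\in\{0,1\}$ and an outcome $Y_{i,t}$. The dimension $d$ is fixed. We suppress $i$ and write $\mathbb P_n$ for the average over days. With $Z_t=(1,S_t^\top,A_t)^\top$, the model of LYS reads

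$$R_t:=\begin{pmatrix}Y_t\\ S_{t+1}\end{pmatrix}=\vartheta_tZ_t+u_t,\qquad \vartheta_t=\begin{pmatrix}\beta_{0,t}&\beta_t^\top&\gamma_t\\ \phi_{0,t}&\Phi_t&\Gamma_t\end{pmatrix},\qquad u_t=\begin{pmatrix}e_t\\ \varepsilon_t\end{pmatrix}.$$

We call the last $d$ rows the *state rows*. They are used only for $t<m$ and are set to zero at $t=m$.

Let $|\cdot|$ be the Frobenius norm. For arrays of matrices $a=(a_t)_{t\le m}$, put

$$\langle a,a'\rangle=\frac1m\sum_t{\rm tr}(a_t^\top a_t'),\qquad \|a\|^2=\langle a,a\rangle,\qquad\|a\|_\infty=\max_t|a_t|.$$

Products and inverses of arrays are taken at each $t$. If $a$ has the shape of $\vartheta$, then $a^\beta,a^\Phi,a^\Gamma$ denote its blocks in the positions of $\beta,\Phi,\Gamma$.

The indirect effect is ${\rm IE}=\sum_t\beta_t^\top\sum_{s<t}\Phi_{t-1}\cdots\Phi_{s+1}\Gamma_s$. Equivalently, ${\rm IE}=mF(\vartheta)$, where

$$F(\vartheta)=\frac1m\sum_{t=1}^m\beta_t^\top x_t,\qquad x_1=0,\quad x_{t+1}=\Phi_tx_t+\Gamma_t.\tag{2}$$

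### 2.2. Estimation and bootstrap procedures

Let $\widehat G_t=\mathbb P_nZ_tZ_t^\top$. The least squares estimator is $\widehat\vartheta_t=\mathbb P_n(R_tZ_t^\top)\widehat G_t^{-1}$. Estimators may be defined arbitrarily when a Gram matrix is singular. The smoother is

$$(\Omega a)_t=\sum_s\omega_{ts}a_s,\qquad\omega_{ts}=\frac{K\{(t-s)/(mh)\}}{\sum_jK\{(t-j)/(mh)\}},$$

with indices running to $m$ in the first row and to $m-1$ in the state rows. Set $\widetilde\vartheta=\Omega\widehat\vartheta$, $\widehat{\rm IE}=mF(\widetilde\vartheta)$ and $\widehat u_t=R_t-\widetilde\vartheta_tZ_t$.

Each day receives one multiplier $\xi\sim N(0,1)$, independent of everything else. The bootstrap statistic is

$$\widehat{\rm IE}^b=mF(\widetilde\vartheta+\Omega D),\qquad D_t=\mathbb P_n(\xi\widehat u_tZ_t^\top)\widehat G_t^{-1}.\tag{3}$$

This is the statistic analysed in the proof in LYS, where it is written $mF_{\rm IE}(W;\widetilde\theta,\widetilde\Theta)$.

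Algorithm 2 of LYS describes a different statistic, which we call *recursive*. Starting from $\widehat S_1=S_1$, it generates

$$(\widehat Y_t,\widehat S_{t+1}^\top)^\top=\widetilde\vartheta_t\widehat Z_t+\xi\widehat u_t,\qquad\widehat Z_t=(1,\widehat S_t^\top,A_t)^\top,\tag{4}$$

then regresses on $\widehat Z_t$ and smooths. Keeping $Z_t$ in place of $\widehat Z_t$ throughout that algorithm gives $mF(\Omega\widetilde\vartheta+\Omega D)$. Theorem 1 and Corollary 1 below also hold for this fixed-regressor version, by the remark ending Appendix B.

## 3. Theoretical analysis

Throughout, $c$ and $C$ are positive constants independent of $n,m,h,t$, and $n$ is sufficiently large.

**Assumption 1.** $K$ is an even probability density that vanishes outside $[-1,1]$ and is Lipschitz on that interval.

**Assumption 2.** The days are i.i.d., and the states lie in a fixed compact set. For every $t$, we have $\mathbb Eu_tZ_t^\top=0$ and $\mathbb Ee_t^2\le C$, and the eigenvalues of $G_t=\mathbb EZ_tZ_t^\top$ are at least $c$.

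**Assumption 3.** The coefficients at time $t$ are the values at $t/m$ of functions on $[0,1]$ that are bounded by $C$, together with their first two derivatives. Each $\Phi_t$ has spectral radius at most $q$, for a constant $q<1$.

These are the parts of the model and of Assumptions 1 and 3–5 of LYS that we need. We read their conditions as uniform in $t$ and $m$, and rescale time as their proofs do. Note that $Z_t$ and $\varepsilon_t$ are bounded.

To state the result, we run (2) backwards and define

$$\lambda_m=0,\quad\lambda_{t-1}=\beta_t+\Phi_t^\top\lambda_t,\qquad g_t=\begin{pmatrix}0&x_t^\top&0\\0&\lambda_tx_t^\top&\lambda_t\end{pmatrix}.\tag{5}$$

Lemma 2 shows that $g$ is the gradient of $F$. The contribution of one day to the estimation error is the centred scalar

$$\psi=\langle g,\Omega M\rangle,\qquad M_t=u_tZ_t^\top G_t^{-1}.$$

Its variance and its Lindeberg-type ratio are

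$$\sigma^2=\mathbb E\psi^2,\qquad\ell=\mathbb E\Big[\frac{\psi^2}{\sigma^2}\min\Big\{1,\frac{|\psi|}{\sigma\sqrt n}\Big\}\Big].$$

**Theorem 1.** *Let Assumptions 1–3 hold, with $h\to0$, $mh\to\infty$, $\log m=o(n)$ and $\sigma>0$. Then there is a random variable $\rho_1\ge0$ such that*

$$\rho\le C\frac{\sqrt n\,h^2}{\sigma}+\rho_1,\qquad\mathbb E\rho_1\le C\{(n\sigma^2)^{-1/4}+\ell^{1/2}\}.$$

Theorem 1 needs only second moments, and it allows $\sigma$ to tend to zero. To obtain (1), consider two further conditions:

$$\text{(V)}\quad\sigma\ge c,\qquad\qquad\text{(M)}\quad\max_t\mathbb E|e_t|^3\le C.$$

Both are used in the main lemma behind Theorem 2 of LYS. Step 2 of its proof treats the third moments of the scores as bounded. Step 3 bounds by $C\sqrt n\,\epsilon$ the probability that the Gaussian analogue of $(\widehat{\rm IE}-{\rm IE})/m$ lies in an interval of length $\epsilon$. For the linear part of that variable, this bound is (V).

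**Corollary 1.** *Under the conditions of Theorem 1, together with (V) and (M),*

$$\rho\le C\sqrt n\,h^2+O_p(n^{-1/4}).$$

*Moreover, (1) holds with probability $1-O(n^{-1/8})$.*

The corollary covers every $m$ and $h$ allowed by LYS. The next result shows that its three departures from their printed statement cannot simply be removed.

**Proposition 1.** *Each of the following occurs in a model that satisfies Assumptions 1–3 and the printed hypotheses of Theorem 2 of LYS, with $m=n$ and $h=n^{-1/3}$.*

1. *The design is a switchback, (M) holds, (V) fails, and $\rho\to1$ in probability. This happens for both (3) and the recursive statistic.*
2. *(V) and (M) hold, but for the recursive statistic $\rho$ does not tend to zero in probability.*
3. *(V) holds, (M) fails, and for (3) the distance $\rho$ is not $O_p(n^{-1/8})$.*

For these $m$ and $h$, the right side of (1) is $O(n^{-1/8})$. Each case therefore contradicts (1).

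## 4. Discussion

The horizon enters the probabilistic argument only through a union bound of size $me^{-cn}$. This is why the restriction $c_2<3/2$ disappears. We have not tried to optimize the exponent $1/4$.

Condition (V) is a real restriction. In the switchback example of Appendix C, the state noise averages out over the day and $\sigma^2=O(1/m)$. The smoothing bias must then be compared with a smaller standard error. If $\sigma^2\asymp1/m$ and $\ell\to0$, Theorem 1 still gives consistency when $m=o(n)$ and $h=o\{(nm)^{-1/4}\}$. We do not settle that regime when $m$ is of order $n$ or larger.

## Appendix A. Lemmas

Both lemmas are deterministic and hold under the conditions of Theorem 1. Let $B=\Omega\vartheta-\vartheta$ be the smoothing bias, and let $\Omega^\top$ be the adjoint of $\Omega$.

**Lemma 1.** *For every array $a$, we have $\|\Omega a\|\le C\|a\|$ and $\|\Omega a\|_\infty+\|\Omega^\top a\|_\infty\le C\|a\|_\infty$. Moreover,*

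$$\|B\|_\infty\le Ch,\qquad m^{-1}\sum_t|B_t|\le Ch^2,\qquad\|B\|^2\le Ch^3.$$

*Proof.* The denominator of $\omega_{ts}$ contains a Riemann sum over at least half the support of $K$, so it is at least $mh/2-C$. Thus $0\le\omega_{ts}\le C/(mh)$, and $\omega_{ts}=0$ for $|t-s|>mh$. The row sums of $(\omega_{ts})$ equal one and its column sums are bounded. Together with Jensen's inequality, this gives the operator bounds.

The coefficients are Lipschitz, so $|B_t|\le Ch$. For all but $O(mh)$ values of $t$, the window is symmetric about $t$. The linear Taylor term then cancels, and $|B_t|\le Ch^2$. Summing over $t$ gives the last two bounds. ∎

**Lemma 2.** *We have $\|g\|_\infty\le C$. There is a constant $\delta_0>0$ such that*

$$|F(\vartheta+a)-F(\vartheta)-\langle g,a\rangle|\le C\|a\|^2\quad\text{whenever }\|a^\Phi\|_\infty\le\delta_0.$$

*Proof.* We first establish stability. The matrices $P$ with $|P|\le C$ and spectral radius at most $q$ form a compact set, so their resolvents are uniformly bounded on the circle $|z|=(1+q)/2$. By Cauchy's formula $P^k=(2\pi i)^{-1}\oint z^k(zI-P)^{-1}dz$, there is one $k$ with $|P^k|\le1/4$ for all of them.

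Put $\Phi'=\Phi+a^\Phi$. The matrices $\Phi'_t,\dots,\Phi'_{t+k-1}$ are within $\delta_0+Ck/m$ of $\Phi_t$. For small $\delta_0$ and large $m$, their product therefore has norm at most $1/2$. Splitting a longer product into blocks of length $k$ gives

$$|\Phi'_{t+j-1}\cdots\Phi'_t|\le C2^{-j/k}.\tag{6}$$

The case $a=0$ shows that $x$ and $\lambda$ are bounded, and hence so is $g$.

Let $x+y$ solve the recursion (2) for $\vartheta+a$. Then

$$y_1=0,\qquad y_{t+1}=\Phi_t'y_t+a_t^\Phi x_t+a_t^\Gamma.$$

By (6), $|y_t|\le C\sum_{s<t}2^{-(t-s)/k}|a_s|$. Young's convolution inequality gives $\|y\|\le C\|a\|$. Substituting $\beta_t=\lambda_{t-1}-\Phi_t^\top\lambda_t$ and summing by parts, we obtain

$$\sum_t\beta_t^\top y_t=\sum_{t<m}\lambda_t^\top(y_{t+1}-\Phi_ty_t)=\sum_{t<m}\lambda_t^\top\{a_t^\Phi(x_t+y_t)+a_t^\Gamma\}.$$

Adding $\sum_t(a_t^\beta)^\top(x_t+y_t)$ to this gives $m\{F(\vartheta+a)-F(\vartheta)\}$. The terms free of $y$ add up to $m\langle g,a\rangle$. Hence

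$$F(\vartheta+a)-F(\vartheta)-\langle g,a\rangle=\frac1m\sum_t\{(a_t^\beta)^\top+\lambda_t^\top a_t^\Phi\}y_t,$$

which is at most $C\|a\|\|y\|\le C\|a\|^2$ in absolute value. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

We use the Berry–Esseen inequality in the following form (Chen and Shao, 2001). Let $\mathcal N$ be the standard normal distribution function. If $X_1,\dots,X_n$ are independent and centred, with $\sum_i\mathbb EX_i^2=1$, then

$$\sup_z\Big|\mathbb P\Big(\sum_iX_i\le z\Big)-\mathcal N(z)\Big|\le C\sum_i\mathbb E\{X_i^2\min(1,|X_i|)\}\tag{7}$$

for an absolute constant $C$.

*Proof of Theorem 1.* Write $T=(\widehat{\rm IE}-{\rm IE})/m$ and $T^b=(\widehat{\rm IE}^b-\widehat{\rm IE})/m$.

**Step 1: four sample means.** Define

$$N_t=\mathbb P_nu_tZ_t^\top,\qquad N_t^b=\mathbb P_n\xi u_tZ_t^\top,\qquad H_t=\widehat G_t-G_t,\qquad H_t^b=\mathbb P_n\xi Z_tZ_t^\top.$$

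Each is a mean of $n$ i.i.d. centred matrices with bounded second moments. Therefore

$$Q:=\|N\|^2+\|N^b\|^2+\|H\|^2+\|H^b\|^2\quad\text{satisfies}\quad\mathbb EQ\le C/n.$$

Fix a small constant $\delta>0$. Let $\mathcal E$ be the event that, for all $t$, the matrices $H_t,H_t^b$ and the state rows of $N_t,N_t^b$ have norm at most $\delta$. The summands in these means are bounded, or are bounded variables times $\xi$, so they are uniformly sub-Gaussian. Chernoff's bound and a union bound give $\mathbb P(\mathcal E^c)\le Cme^{-cn}$.

**Step 2: linearization.** We work on $\mathcal E$. For small $\delta$, we have $|\widehat G_t^{-1}|\le C$ and $|\widehat G_t^{-1}-G_t^{-1}|\le C|H_t|$. Put $\Delta=\widetilde\vartheta-\vartheta$ and $\Delta^b=\Omega D$. Since $\widehat u_t=u_t-\Delta_tZ_t$,

$$\Delta=B+\Omega(N\widehat G^{-1}),\qquad\Delta^b=\Omega\{(N^b-\Delta H^b)\widehat G^{-1}\}.\tag{8}$$

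By Lemma 1, the state rows of both arrays are bounded by $C(h+\delta)$, and

$$\|\Delta\|^2+\|\Delta^b\|^2\le C(h^3+Q).$$

If $\delta$ is small enough, Lemma 2 thus applies to $a=\Delta$ and to $a=\Delta+\Delta^b$. It gives

$$T=\langle g,\Delta\rangle+O(h^3+Q),\qquad T^b=\langle g,\Delta^b\rangle+O(h^3+Q).$$

Now insert (8), delete $\Delta H^b$, and replace $\widehat G^{-1}$ by $G^{-1}$. Because $\|\Omega^\top g\|_\infty\le C$, the Cauchy–Schwarz inequality bounds the resulting change by

$$C(\|\Delta\|\|H^b\|+\|N\|\|H\|+\|N^b\|\|H\|)\le C(h^3+Q).$$

Consequently, on $\mathcal E$,

$$|T-\langle g,B\rangle-\mathbb P_n\psi|+|T^b-\mathbb P_n\xi\psi|\le C(h^3+Q).\tag{9}$$

Lemmas 1 and 2 also give $|\langle g,B\rangle|\le Ch^2$.

**Step 3: scalar normal approximation.** Put $r=(n\sigma^2)^{-1/4}$ and $\mathcal B=\mathcal E^c\cup\{\sqrt nQ/\sigma>r\}$. Since

$$|\psi|\le Cm^{-1}\sum_t|u_t|,\tag{10}$$

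we have $\sigma\le C$, and hence $me^{-cn}\le Cr$. Markov's inequality then gives $\mathbb P(\mathcal B)\le Cr$. Outside $\mathcal B$, (9) shows that $\sqrt nT/\sigma$ and $\sqrt nT^b/\sigma$ are within $\epsilon=C(\sqrt nh^2/\sigma+r)$ of

$$L=\sqrt n\,\mathbb P_n\psi/\sigma\qquad\text{and}\qquad L^b=\sqrt n\,\mathbb P_n\xi\psi/\sigma,$$

respectively.

By (7), the law of $L$ is within $C\ell$ of $\mathcal N$ in Kolmogorov distance. Given the data, $L^b$ is exactly $N(0,\widehat v)$, where $\widehat v=\mathbb P_n\psi^2/\sigma^2$. This law is within $2|\widehat v-1|$ of $\mathcal N$: use the mean value theorem if $\widehat v\ge1/2$, and the trivial bound otherwise.

Changing a variable by at most $\epsilon$ outside an event increases its distance from $\mathcal N$ by at most $\epsilon$ plus the probability of that event. Applying this once unconditionally and once conditionally, we get

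$$\rho\le2\epsilon+C\ell+2|\widehat v-1|+\mathbb P(\mathcal B)+\mathbb P(\mathcal B\mid{\rm Data}).\tag{11}$$

The last term has expectation $\mathbb P(\mathcal B)\le Cr$. Finally, truncating $X=\psi/\sigma$ at $\sqrt n$ gives

$$\mathbb E|\widehat v-1|\le\{n^{-1}\mathbb EX^4\mathbb I(|X|\le\sqrt n)\}^{1/2}+2\,\mathbb EX^2\mathbb I(|X|>\sqrt n)\le\ell^{1/2}+2\ell.$$

As $\ell\le1$, the theorem follows from (11). ∎

*Proof of Corollary 1.* By (10) and (M), $\mathbb E|\psi|^3\le C$. With (V), this gives $\ell\le Cn^{-1/2}$ and $\mathbb E\rho_1\le Cn^{-1/4}$. Markov's inequality yields both claims. ∎

*Remark (Algorithm 2 with fixed regressors).* For the statistic $mF(\Omega\widetilde\vartheta+\Omega D)$, apply Lemma 2 to $B+\Omega\Delta+\Delta^b$, which obeys the same bounds as $\Delta+\Delta^b$. The only new term in $T^b$ is $\langle g,B\rangle+\langle p,\Delta\rangle$, where $p=\Omega^\top g-g$.

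Differencing the recursions (2) and (5) and using (6) gives

$$|g_{t+1}-g_t|\le C(m^{-1}+2^{-t/k}+2^{-(m-t)/k}),$$

so $g$ has bounded total variation. All but $O(mh)$ columns of $(\omega_{ts})$ sum to one. For such a column $s$, $|p_s|$ is at most the variation of $g$ over $[s-mh,s+mh]$. Hence $\sum_t|p_t|\le Cmh$.

By (8), on $\mathcal E$ we have $|\Delta_t|\le C(h+J_t/h)$, where $J_t$ is a weighted average of the $|N_s|^2$ with nonrandom weights. Therefore $|\langle p,\Delta\rangle|\le C(h^2+Q')$, where $Q'=(mh)^{-1}\sum_t|p_t|J_t$ has mean at most $C/n$. Step 3 now applies with $Q+Q'$ in place of $Q$.

## Appendix C. Proof of Proposition 1

**The models.** Take $d=1$, $m=n$, $h=n^{-1/3}$, $\Phi_t=1/2$ and $\beta_t=\Gamma_t=f(t/m)$. All other coefficients vanish. Let $e_t=\zeta+\varepsilon_t'$, where $\zeta$ is the day effect. The variables $S_1,\varepsilon_t,\varepsilon_t'$ are random signs, and so is $\zeta$ except in part 3. They are independent of each other and of the action sequence $A$. We use two designs.

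- **Design I.** The function $f$ is smooth, nonzero and compactly supported in $(0,1)$. The action $A_1$ is a fair coin, and the policy switches at $m/3$ and $2m/3$.
- **Design II.** Here $f\equiv1$. The actions $A_1,A_2$ are independent fair coins, and $A_{t+2}=A_t$. Put $\bar A=(A_1+A_2-1)/2$.

Let $U_t=\sum_{s<t}2^{s+1-t}\varepsilon_s$. Let $W_t$ and $c_t$ be the residual and the slope in the population regression of $S_t$ on $(1,A_t)$, and put $v_t=\mathbb EW_t^2\ge1$. The last two coordinates of $G_t^{-1}Z_t$ are

$$W_t/v_t\qquad\text{and}\qquad4(A_t-\tfrac12)-c_tW_t/v_t.\tag{12}$$

Also $W_t=\mathbb E(W_t\mid A)+U_t+2^{1-t}S_1$. In Design I, $A_t$ determines $A$, so $\mathbb E(W_t\mid A)=0$. In Design II, up to errors $O(2^{-t})$,

$$\mathbb E(W_t\mid A)=\tfrac43(A_{t+1}-\tfrac12),\qquad c_t=\tfrac23,\qquad v_t=\tfrac{16}9.$$

Up to the same error, $\pi_t:=\mathbb EU_t^2/v_t$ equals $1$ in Design I and $3/4$ in Design II.

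The sequences $\varepsilon_tZ_t$, $\varepsilon_t'Z_t$, $u_tU_t$ and $\zeta(U_t+2^{1-t}S_1)$ are centred, with covariances that vanish or decay geometrically in the lag. A sum of any of them with deterministic weights $k_t$ thus has second moment $O(\sum_t|k_t|^2)$. In addition, each kernel window puts weight $1/2+O\{(mh)^{-1}\}$ on the even times.

Set $\chi=0$ in Design I and $\chi=\frac34\zeta\bar A$ in Design II. The preceding facts and (12) give, in $L^2$ and uniformly in $t$,

$$\big((\Omega M)^\beta_t,(\Omega M)^\Phi_t,(\Omega M)^\Gamma_t\big)=(\chi,0,0)+O(n^{-1/3}),\qquad\psi=2\chi+O(n^{-1/3}).\tag{13}$$

In Design II, $\sigma^2\to\frac9{32}\mathbb E\zeta^2$, so (V) holds. In Design I, the weights $\Omega^\top g/m$ give $\sigma^2=O(1/m)$.

Assumptions 1–3 and the noise conditions of LYS are immediate. Their Theorem 2 also inherits two covariance conditions from their Theorem 1.

- The pointwise asymptotic covariance matrices must have eigenvalues bounded below. Here these matrices are fixed positive multiples of $G_t^{-1}$, so the condition holds.
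- The normalized asymptotic variance of the direct effect must be bounded below. It equals $\mathbb E\zeta^2$ times the second moment of the time average of the last expression in (12). That average tends in $L^2$ to $\frac43(A_1-\frac12)$ in Design I and to $\frac72\bar A$ in Design II, so this condition holds too.

**Expansion of the recursive statistic.** Let $\zeta$ be a sign. Put $\alpha=(\log n/n)^{1/2}$ and $\iota=(0,1,0)^\top$. Stochastic orders refer to the joint law of the data and the multipliers.

Consider sample means of bounded i.i.d. variables times a polynomial of degree at most two in $\xi$. By Bernstein's inequality, polynomially many such means are simultaneously within $O_p(\alpha)$ of their expectations. In both designs $\|B\|_\infty=O(h^2)$. Thus (8) and (13) give $\|\Delta\|_\infty=O_p(\alpha)$ and, in the norm $\|\cdot\|$,

$$(\Delta^\beta,\Delta^\Phi,\Delta^\Gamma)=(B^\beta+\mathbb P_n\chi,\;0,\;B^\Gamma)+O_p(n^{-5/6}).\tag{14}$$

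The recursion (4) gives $\widehat Z_t=Z_t+(\xi-1)\widehat U_t\iota$, where $\widehat U_1=0$ and

$$\widehat U_{t+1}-U_{t+1}=\widetilde\Phi_t(\widehat U_t-U_t)+\Delta_t^\Phi U_t-(\Delta_tZ_t)_2.$$

Hence $\widehat U_t-U_t$ is a linear combination of the $U_s$ and the coordinates of the $Z_s$, for $s<t$. Its coefficients are common to all days, and their absolute values sum to $O_p(\alpha)$ uniformly in $t$.

Put $Z_t^\circ=Z_t+(\xi-1)U_t\iota$. The variable $U_t$ is centred and independent of $Z_t-U_t\iota$. It follows that

$$\mathbb EZ_t^\circ Z_t^{\circ\top}=G_t,\qquad\mathbb E\xi Z_tZ_t^{\circ\top}=(\mathbb EU_t^2)\iota\iota^\top.$$

Moreover, $u_t$ is centred and independent of $(U_s,Z_s)_{s\le t}$, so $\mathbb P_n\xi(\xi-1)u_t(\widehat U_t-U_t)=O_p(\alpha^2)$. Uniformly in $t$, we conclude that

$$\mathbb P_n\widehat Z_t\widehat Z_t^\top=G_t+O_p(\alpha),$$

$$\mathbb P_n\xi\widehat u_t\widehat Z_t^\top=N_t^b+\mathbb P_n\xi(\xi-1)u_tU_t\iota^\top-(\mathbb EU_t^2)\Delta_t\iota\iota^\top+O_p(\alpha^2).\tag{15}$$

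The recursive estimate is $\Omega(\widetilde\vartheta+D^r)$, where

$$D_t^r=(\mathbb P_n\xi\widehat u_t\widehat Z_t^\top)(\mathbb P_n\widehat Z_t\widehat Z_t^\top)^{-1}=O_p(\alpha).$$

Let $T^r$ be the recursive version of $T^b$, and apply Lemma 2. By the weighted-sum bound above, the second term on the right of (15) contributes $O_p\{(nm)^{-1/2}\}$. For the third term, use $\iota^\top G_t^{-1}\iota=1/v_t$ and $\|\Delta^\Phi\|=O_p(n^{-5/6})$. The result is

$$T^r=\langle g,B+\Omega\Delta-\Delta\rangle+\mathbb P_n\xi\psi-\langle x,\Omega(\pi\Delta^\beta)\rangle+O_p(n^{-5/6}).\tag{16}$$

**Part 1.** Use Design I. Put $\mu=\int z^2K(z)\,dz$ and $\kappa=\mu\int(f')^2>0$. Uniformly in $t$, both $x_t$ and $\lambda_t$ equal $2f(t/m)+O(1/m)$, and

$$B_t^\beta=B_t^\Gamma=\tfrac12\mu h^2f''(t/m)+o(h^2).$$

Integration by parts shows that $\langle x,B^\beta\rangle$ and $\langle\lambda,B^\Gamma\rangle$ both equal $-\kappa h^2+o(h^2)$. Since $n^{-5/6}=o(h^2)$, equations (9), (13), (14) and (16) give

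$$T/h^2\to-2\kappa,\qquad T^b/h^2\to0,\qquad T^r/h^2\to-\kappa$$

in probability. Comparing the distribution functions at $-3\kappa h^2/2$ proves the claim for both statistics.

**Part 2.** Use Design II, in which $B=0$. By (13) and (14),

$$(\Delta^\beta,\Delta^\Phi,\Delta^\Gamma)=(\tfrac12\mathbb P_n\psi,0,0)+o_p(n^{-1/2}).$$

The leading term is constant in $t$, so the first term of (16) is $o_p(n^{-1/2})$. Since $x_t\to2$ and $\pi_t\to3/4$ geometrically, (9) and (16) become

$$T=\mathbb P_n\psi+o_p(n^{-1/2}),\qquad T^r=\mathbb P_n(\xi-\tfrac34)\psi+o_p(n^{-1/2}).$$

The unconditional normal limits of $\sqrt nT$ and $\sqrt nT^r$ have variances in the ratio $16:25$. If $\rho$ tended to zero in probability, taking expectations would force these limits to agree.

**Part 3.** Use Design II, with $\zeta$ symmetric and $\mathbb P(\zeta^2>y)=y^{-1.1}$ for $y\ge1$. Then $\mathbb E\zeta^2<\infty$, while (M) fails. By (13), $\psi$ converges in $L^2$, so $\ell\to0$ and $\widehat v\to1$ in probability. The perturbation argument of Step 3 gives

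$$\mathbb P(\sqrt nT^b/\sigma\le1\mid{\rm Data})=\mathcal N(\widehat v^{-1/2})+O_p(n^{-1/6}).$$

Suppose that $\rho=O_p(n^{-1/8})$. The sampling distribution is nonrandom, so $\widehat v$ is then within $O_p(n^{-1/8})$ of a nonrandom sequence. For independent copies $\psi_i'$ of the $\psi_i$, the symmetric variables $X_i=\psi_i^2-\psi_i'^2$ therefore satisfy $\sum_iX_i=O_p(n^{7/8})$. Lévy's inequality,

$$\mathbb P\big(\max_i|X_i|>y\big)\le2\,\mathbb P\Big(\Big|\sum_iX_i\Big|>y\Big),$$

gives $\max_i|X_i|=O_p(n^{7/8})$.

On the other hand, $\psi=\zeta V+V'$, where $V,V'$ are bounded and independent of $\zeta$, and $V\to\frac32\bar A$ in $L^2$. Hence $\mathbb P(|X_i|>n^{0.9})\ge cn^{-0.99}$. It follows that $\max_i|X_i|>n^{0.9}$ with probability tending to one, a contradiction. ∎
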